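\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Tt}{\widetilde{\mathbf{T}}_t}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\ct}{\widetilde{\mathbf{c}}_t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Polynomial Divergence of Online Kernel Sliced Inverse Regression under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

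\begin{document}
\maketitle

\begin{abstract}
Online kernel sliced inverse regression inverts a covariance operator on the span of a small dictionary, selected by the approximate linear dependence condition with a fixed threshold $\nu$. Its error after $t$ samples has been stated to be at most of order $t^{-1/2}+\sqrt\nu$. In this article, we study the method for the Gaussian kernel of bandwidth $\sigma$, standard normal predictors and a correctly specified model with two slices. For a scalar predictor, any $\nu\in(0,1)$ and a generic true direction, the operator norm error is almost surely $t^{1/(\sigma^2+4)+o(1)}$. Thus it diverges, with an exponent that does not depend on $\nu$. In every dimension we prove a polynomial lower bound, with a smaller explicit exponent, for almost every direction in a Hilbert cube. In both cases the estimated direction becomes orthogonal to the true one in the feature space. For a scalar predictor, the fitted function still converges in $L^2$, in probability, to a limit with bias $O(\sqrt\nu)$, but generically more slowly than any power of $t$.
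\end{abstract}

\section{Introduction}

Sufficient dimension reduction replaces a predictor $x\in\R^p$ by a few statistics that carry all of its information about a response $y$. Sliced Inverse Regression~(SIR)~\cite{Li} looks for linear statistics. Kernel Sliced Inverse Regression~(KSIR)~\cite{WuHM} applies SIR to a feature map $\phi(x)$ and so finds nonlinear ones. Its effective dimension reduction~(e.d.r.) directions are eigenvectors of $\T=\Sig^{-1}\Gam$, where $\Sig=\cov[\phi(x)]$ and $\Gam=\cov[\E[\phi(x)\mid y]]$.

Since $\Sig$ is compact, batch estimators usually regularize its inverse. Wu et al.~\cite{WLM} proved the consistency of regularized KSIR. For generalized SIR with Tikhonov regularization, Li and Song~\cite{LS} obtained the rate $n^{-1/4}$ under a smoothness condition. Choi et al.~\cite{CTL} recently brought this rate arbitrarily close to $n^{-1/3}$ under an additional condition on the eigenvalues.

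For streaming data, Cui et al.~\cite{Cui} proposed Online Kernel Sliced Inverse Regression~(OKSIR). It projects each sample on a dictionary built by the approximate linear dependence~(ALD) condition of Engel et al.~\cite{EMM}. The threshold $\nu$ is the only regularization in the resulting estimator $\Tt$. Theorem~2 of~\cite{Cui} states that, for a bounded kernel and under the linear design condition, with high probability and for large $t$,
\begin{equation}\label{eq:claim}
\|\Tt-\T\|\le C\bigl(t^{-1/2}+t^{-1}+\sqrt\nu+\nu\bigr).
\end{equation}
The proof treats the rank of the sample covariance as a constant. This is justified for a continuous kernel on a compact domain, where the dictionary is finite~\cite{EMM}. With normal predictors the dictionary keeps growing, but very slowly. Sun et al.~\cite{SGS} bounded its size by $O(\log t)$ when the eigenvalues of $\Sig$ decay exponentially, and argued that sublinear growth makes least squares on the dictionary consistent. Li and Liao~\cite{LL} used such size bounds to obtain nearly optimal regret at low cost for regularized or norm-constrained algorithms. One might therefore expect \eqref{eq:claim} to hold for normal predictors, perhaps up to logarithmic factors.

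In this article, we show that the error instead grows like a power of $t$. We take the Gaussian kernel of bandwidth $\sigma$, predictors from $N_p(0,\mathbf I)$, a correctly specified model with two slices, and any fixed $\nu\in(0,1)$.
\begin{itemize}
\item For $p=1$ and a generic true direction, $\|\Tt-\T\|=t^{1/(\sigma^2+4)+o(1)}$ almost surely (Theorem~\ref{thm:exact}). For the bandwidth $\sigma=2$ used in~\cite{Cui}, the exponent is $1/8$.
\item For every $p$ and almost every direction in a Hilbert cube, the error is at least an explicit positive power of $t$ (Theorem~\ref{thm:allp}).
\item For $p=1$, the term $\sqrt\nu$ survives if the error of the fitted function is measured in $L^2$. Generically, however, that function approaches its limit at no polynomial rate (Theorem~\ref{thm:L2}).
\end{itemize}
Our model has the consequence of the linear design condition that is used in the proof of \eqref{eq:claim}. The condition itself cannot hold for a Gaussian kernel with normal predictors. A much simpler discrete example shows that \eqref{eq:claim} also fails when it does hold (Proposition~\ref{prop:literal}).

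The closest earlier results come from inverse problems. Seidman~\cite{Seidman} showed that least squares over increasing subspaces can diverge for a compact operator, and Spies and Temperini~\cite{ST} showed that it can diverge arbitrarily fast. Their examples are constructed for that purpose. Here the subspaces are produced by a standard algorithm from normal data, and for $p=1$ we find the exact exponent. Inconsistency is also known for kernel interpolation~\cite{Buchholz,BBP}, where all $t$ noisy responses are fitted exactly. Our estimator has only $O((\log t)^{p/2})$ parameters, and its coefficients diverge even without noise. To our knowledge, no rate of divergence has been published for an ALD estimator on an i.i.d.\ stream.

Section~\ref{sec2} recalls the estimator and fixes the model. Section~\ref{sec3} states the main results. Section~\ref{sec4} treats a two-pass estimator and the linear design condition, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

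\section{OKSIR and the Gaussian Model}\label{sec2}

\subsection{Review of Online Kernel Sliced Inverse Regression}

Let $\cH$ be the reproducing kernel Hilbert space of
\[
k(x,z)=\exp\bigl(-|x-z|^2/(2\sigma^2)\bigr),\qquad x,z\in\R^p,
\]
with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Put $\phi(z)=k(\cdot,z)$, so that $\ip{b}{\phi(x)}=b(x)$.

Denote the dictionary samples by $z_1,z_2,\dots$ and their arrival times by $1=\tau_1<\tau_2<\cdots$. Let $m_t$ be the size of the dictionary after step $t$. Let $P_n$ be the orthogonal projection of $\cH$ on $V_n=\mathrm{span}\{\phi(z_1),\dots,\phi(z_n)\}$, and put
\[
\epsilon_n(x)=\|\phi(x)-P_n\phi(x)\|^2 .
\]
The ALD rule adds $x_t$ to the dictionary exactly when $\epsilon_{m_{t-1}}(x_t)>\nu$. The $i$th sample is represented from then on by $\widetilde\phi_i=P_{m_i}\phi(x_i)$.

We use two slices, so we may take $y\in\{0,1\}$. Write $\bar y_t$ and $\bar\phi_t$ for the averages of $y_i$ and $\widetilde\phi_i$ over $i\le t$, and put
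\[
\widetilde\Sig_t=\frac1t\sum_{i=1}^t(\widetilde\phi_i-\bar\phi_t)\otimes(\widetilde\phi_i-\bar\phi_t),\qquad
\ct=\frac1t\sum_{i=1}^t(y_i-\bar y_t)\widetilde\phi_i ,
\]
where $(u\otimes v)w=\ip vw u$. The covariance of the slice means is $\widetilde\Gam_t=\ct\otimes\ct/(\bar y_t(1-\bar y_t))$. The centered estimator in Section~3.3 of~\cite{Cui} is therefore
\begin{equation}\label{eq:T}
\Tt=\widetilde\Sig_t^{-1}\widetilde\Gam_t=\frac{b_t\otimes\ct}{\bar y_t(1-\bar y_t)},\qquad b_t=\widetilde\Sig_t^{-1}\ct ,
\end{equation}
with the inverse taken on the range of $\widetilde\Sig_t$. The vector $b_t$ is the estimated e.d.r.\ direction. Together with $\kappa_t=\bar y_t-\ip{b_t}{\bar\phi_t}$, it minimizes $\sum_{i\le t}(y_i-\kappa-\ip{b}{\widetilde\phi_i})^2$ over $(\kappa,b)$. We call $F_t=\kappa_t+b_t$ the fitted function.

\subsection{The Gaussian Model}

\begin{assumption}\label{ass}
The parameters $\sigma>0$ and $\nu\in(0,1)$ are fixed. The pairs $(x_i,y_i)$ are i.i.d., $x_i$ has law $\mu=N_p(0,\mathbf I)$, and
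\[
\Pr(y=1\mid x)=f(x)=\kappa+\ip{\beta}{\phi(x)}
\]
for some $\kappa\in\R$ and $\beta\in\cH\setminus\{0\}$.
\end{assumption}

This is the regression model of KSIR with the single direction $\beta$. A nonzero function in $\cH$ is real analytic and vanishes at infinity, so it has positive variance. Hence $\Sig$ is injective. With $\mathbf c=\Sig\beta\ne0$ we have
\[
\Gam=\mathbf c\otimes\mathbf c/\var(y),\qquad \T=\beta\otimes\mathbf c/\var(y).
\]
Thus $\T$ is bounded, and population KSIR recovers the direction $\beta$ exactly.

\begin{definition}\label{def}
Let $p=1$. A statement holds for \emph{generic} $f$ if, for every $\kappa\in\R$, every $\beta_0\in\cH$ and all distinct $a_1,a_2\in\R$, it holds for
\[
f_s=\kappa+\beta_0+s_1\phi(a_1)+s_2\phi(a_2)
\]
for Lebesgue almost every $s\in\R^2$ such that $0\le f_s\le1$.
\end{definition}

For example, it then holds for $f=\frac12+s_1\phi(0)+s_2\phi(1)$ and almost every $s\in[-\frac14,\frac14]^2$. We will use the constants
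\[
\gamma=\frac{2}{\sigma^2+2},\qquad \theta=\frac1{\sigma^2+4},\qquad \rho=\frac1{1+\gamma}=1-2\theta .
\]
Note that $\gamma\rho/2=\theta<1/4$.

\section{Divergence of the OKSIR Method}\label{sec3}

\subsection{Two Norms on the Span of the Dictionary}

Write $\ip\cdot\cdot_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. To include the intercept, let $\cG=\R\oplus\cH$ be the space of functions $\alpha_0+b$, with $\|\alpha_0+b\|^2=\alpha_0^2+\|b\|^2$. Put $W_n=\R\oplus V_n$, and let $\Pi_n$ be the orthogonal projection of $L^2(\mu)$ on $W_n$.

\begin{lemma}\label{lem:norms}
For every realization of the dictionary and every finite sum $u=\alpha_0+\sum_{j\ge1}\alpha_j\phi(z_j)$,
\[
\|u\|^2\asymp\alpha_0^2+\sum_{j\ge1}\alpha_j^2,\qquad
\|u\|_\mu^2\asymp\alpha_0^2+\sum_{j\ge1}\alpha_j^2e^{-\gamma|z_j|^2/2},
\]
with constants that do not depend on $u$.
\end{lemma}

A remote dictionary sample therefore needs a very large coefficient to have any effect in $L^2(\mu)$. The next lemma shows that least squares does use the remote samples.

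\begin{lemma}\label{lem:gain}
Let $p=1$ and $\Delta_n=\Pi_{n+2}-\Pi_n$. Under Assumption~\ref{ass} and for generic $f$, there is almost surely a finite $C$ such that $\|\Delta_nf\|_\mu\ge e^{-Cn}$ for all large $n$.
\end{lemma}

On the line, $|z_n|$ grows at least linearly in $n$. The change $e^{-Cn}$ in the best fit is thus far larger than $e^{-\gamma z_n^2/4}$, and this causes the divergence. Lemma~\ref{lem:gain} is an analogue, for the irregular ALD points, of the merely exponential decay of Gaussian cardinal functions on a lattice~\cite{RS}.

\subsection{Rates of Divergence}

\begin{theorem}\label{thm:exact}
Let $p=1$. Under Assumption~\ref{ass}, almost surely $\|\Tt-\T\|\le t^{\theta+o(1)}$. For generic $f$, almost surely
\[
\lim_{t\to\infty}\frac{\log\|\Tt-\T\|}{\log t}=\frac{1}{\sigma^2+4}.
\]
\end{theorem}

\begin{remark}
The exponent has an informal explanation. A dictionary sample that arrives at time $\tau$ has $|z|\approx\sqrt{2\log\tau}$, and the two lemmas call for a coefficient of about $\tau^{\gamma/2}$. The first $\tau$ observations see only the projections of $\phi(z)$ on older dictionaries, and these are not polynomially small in $L^2(\mu)$. Such a coefficient therefore adds about $(\tau/t)\tau^{\gamma}$ to the average loss. It can be afforded up to $\tau\approx t^\rho$, where its size is $t^\theta$.
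\end{remark}

For general $p$ we use the orthonormal basis of $\cH$ given by Steinwart et al.~\cite{SHS},
\[
e_l(x)=e^{-|x|^2/(2\sigma^2)}\frac{x^l}{\sigma^{|l|}\sqrt{l!}},\qquad l\in\{0,1,2,\dots\}^p .
\]

\begin{theorem}\label{thm:allp}
Let $p\ge1$ and $r>p/2$. Put $w_l=c_0(1+|l|)^{-r}$, where $c_0>0$ and $\sum_lw_l^2\le1/4$. Suppose that Assumption~\ref{ass} holds with $f=\frac12+\sum_ls_lw_le_l$. For almost every $(s_l)$ under the product of uniform laws on $[-1,1]$, almost surely
\[
\liminf_{t\to\infty}\frac{\log\|\Tt-\T\|}{\log t}\ \ge\ \theta':=\frac1{\sigma^2+4}\left(1-\frac{2}{\sigma^2}\log\Bigl(1+\frac{\sigma^2}2\Bigr)\right)>0 .
\]
\end{theorem}

The divergence carries over to the direction and to the summary statistic.

\begin{corollary}\label{cor}
For generic $f$ in Theorem~\ref{thm:exact}, and for almost every $(s_l)$ in Theorem~\ref{thm:allp}, the following hold almost surely.
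\begin{enumerate}
\item The unit eigenvector $b_t/\|b_t\|$ tends weakly to $0$ in $\cH$. In particular, its angle with $\beta$ tends to $\pi/2$.
\item The error $\max_{i\le t}|b_t(x_i)-\beta(x_i)|$ equals $t^{\theta+o(1)}$ in the first case, and is at least $t^{\theta'-o(1)}$ in the second.
\end{enumerate}
\end{corollary}

\begin{remark}
Noise is not the cause. Our bounds on $\|b_t\|$ use only $0\le y\le1$ and $\E[y\mid x]=f(x)$, so they also hold for the least squares fit to $y=f(x)$. Nor is the kernel matrix of the dictionary ill-conditioned: by Lemma~\ref{lem:norms}, its condition number stays bounded.
\end{remark}

\subsection{Convergence of the Fitted Function}

The large values of $F_t$ occur where $\mu$ has little mass, and a weaker form of \eqref{eq:claim} survives. Let $f_\infty$ be the limit of $\Pi_nf$ in $L^2(\mu)$. It depends on the random dictionary.

\begin{theorem}\label{thm:L2}
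Let $p=1$. Under Assumption~\ref{ass}, $\|F_t-f_\infty\|_\mu\to0$ in probability, and $\|f_\infty-f\|_\mu\le\sqrt\nu\,\|\beta\|$ almost surely. For generic $f$, there is almost surely a finite $C$ such that
\[
\|F_t-f_\infty\|_\mu\ge\exp\bigl(-C\sqrt{\log t}\,\bigr)\qquad\text{for all large }t .
\]
\end{theorem}

\section{Comparisons}\label{sec4}

\subsection{The Two-Pass Estimator}

One could try to repair the method with a second pass that projects all samples on the current dictionary. Let $\widehat\T_t$ be defined by \eqref{eq:T} with $P_{m_t}\phi(x_i)$ in place of $\widetilde\phi_i$.

\begin{proposition}\label{prop:two}
Let $p=1$ and $\sigma^2>2$. Under Assumption~\ref{ass} and for generic $f$, almost surely $\|\widehat\T_t-\T\|=t^{1/(\sigma^2+2)+o(1)}$.
\end{proposition}

For $\sigma=2$, the second pass thus raises the exponent from $1/8$ to $1/6$. The outdated projections kept by OKSIR act as a weak regularizer.

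\subsection{The Linear Design Condition}

For centered features, this condition asks that $\E[u(x)\mid S]$ be an affine function of the summary statistic $S$ for every $u\in\cH$. The proof of \eqref{eq:claim} uses it to conclude that $\Gam$ has finite rank and that its range lies in the range of $\Sig$. Both conclusions hold under Assumption~\ref{ass}.

The condition itself cannot hold there. Since $\cH$ is dense in $L^2(\mu)$, it would make every square integrable function of $S$ affine. Then $S$ would take finitely many values, and being continuous it would be constant. For discrete predictors the condition can hold, but it does not imply \eqref{eq:claim}.

\begin{proposition}\label{prop:literal}
For every $\sigma>0$ and $\nu\in(0,1)$, there is a KSIR model with a discrete scalar predictor, two slices and one direction that has the following properties. The linear design condition holds, $\T$ is bounded, and $\Pr(\|\Tt-\T\|\ge ct^{1/4})\to1$ for some $c>0$.
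\end{proposition}

\section{Conclusions}\label{sec5}

For the Gaussian kernel and normal predictors, a fixed ALD threshold does not replace regularization in the feature space. For a scalar predictor and a generic direction, the operator norm error of OKSIR has the exact exponent $1/(\sigma^2+4)$, while an $L^2$ bound of order $\sqrt\nu$ remains valid in the limit. Polynomial divergence occurs in every dimension.

These results are asymptotic and say nothing about a given sample size. Like \eqref{eq:claim}, they concern the exact solution of the reduced eigenproblem, and not the stochastic iteration used in~\cite{Cui} to approximate it. For $p\ge2$ we have not found the exact exponent, and we have not treated the additive Gaussian kernel used in the experiments of~\cite{Cui}.

\section*{Appendix A}

\subsection*{A.1 Preliminaries}

Constants $C$ and factors $t^{o(1)}$ may depend on the fixed parameters and on the realization. They are uniform in the vectors and indices of the inequality in which they occur. We use four known facts.

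\medskip\noindent\textbf{(F1)} If finitely many points $u_i\in\R^p$ are $\delta$-separated, the eigenvalues of $[e^{-|u_i-u_j|^2/(2\omega^2)}]$ lie between two positive constants that depend only on $\delta,\omega,p$. The lower bound is~\cite[Corollary~12.4]{Wendland}. The upper bound follows from the row sums.

\medskip\noindent\textbf{(F2)} (Karlin and McGregor~\cite{KM}.) For real $u_1<\dots<u_n$ and $v_1<\dots<v_n$,
\[
\det\bigl[e^{-(u_i-v_j)^2/(2\omega^2)}\bigr]=\Pr(B_1,\dots,B_n\text{ never meet})\prod_{i}e^{-(u_i-v_i)^2/(2\omega^2)},
\]
where the $B_i$ are independent Brownian bridges from $u_i$ to $v_i$ of duration $\omega^2$.

\medskip\noindent\textbf{(F3)} (Pinelis~\cite{Pinelis}.) If $X_1,\dots,X_n$ are independent centered vectors of norm at most $M$ in a separable Hilbert space, then $\Pr(\|\sum_iX_i\|\ge a)\le2e^{-a^2/(2nM^2)}$.

\medskip\noindent\textbf{(F4)} Almost surely $\max_{i\le t}|x_i|\sim\sqrt{2\log t}$. For $p=1$, almost surely $\max_{i\le t}(\pm x_i)-\sqrt{2\log t}\to0$ for each sign. These are standard consequences of the normal tail and the Borel--Cantelli lemma. For $p=1$, call $t\ge2$ a record time if $x_t$ is the largest or the smallest of $x_1,\dots,x_t$. Sequential ranks are independent and uniform, so these events are independent and have probabilities $2/t$.

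\medskip
For $i<j$, the ALD rule gives $\nu<\epsilon_{j-1}(z_j)\le1-k(z_i,z_j)^2$. Hence the dictionary is $\delta$-separated, where $1-e^{-\delta^2/\sigma^2}=\nu$. In the same way, $\epsilon_n(x)\le\nu$ whenever $x$ is within $\delta$ of one of $z_1,\dots,z_n$.

Put $g_z=\phi(z)/\|\phi(z)\|_\mu$ and $g_j=g_{z_j}$. Gaussian integration gives
\begin{equation}\label{eq:gauss}
\|\phi(z)\|_\mu=(1-\gamma)^{p/4}e^{-\gamma|z|^2/4},\qquad
\ip{g_a}{g_z}_\mu=\exp\Bigl(-\frac{|a-z|^2}{2\sigma^2(\sigma^2+2)}\Bigr),
\end{equation}
and $g_z^2\,d\mu$ is the law $N_p(\gamma z,(1-\gamma)\mathbf I)$.

\subsection*{A.2 Proof of Lemma~\ref{lem:norms}}

The first equivalence is (F1). By (F1) and \eqref{eq:gauss}, $\|\sum_jc_jg_j\|_\mu^2\asymp\sum_jc_j^2$. It remains to show that the constant $1$ is not in the closed span of the $g_j$, since it then has positive distance from that span.

Suppose that $1=\sum_jc_jg_j$ in $L^2(\mu)$ with $(c_j)\in\ell^2$. Multiply by the square root of the density of $\mu$. For some $C>0$ we get
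\[
Ce^{-|x|^2/4}=\sum_jc_jG(x-\gamma z_j),\qquad G(x)=e^{-|x|^2/(4(1-\gamma))}.
\]
The left side is the convolution of $G$ with a positive multiple of the $N_p(0,2\gamma\mathbf I)$ density. The right side is the convolution of $G$ with a measure supported on the points $\gamma z_j$. The Fourier transform of $G$ has no zeros, so convolution with $G$ is injective on tempered distributions. Thus a discrete measure equals a positive density, which is impossible. \qed

\subsection*{A.3 Arrival Times of the Dictionary Samples}

\begin{lemma}\label{lem:times}
Under Assumption~\ref{ass}, the following hold almost surely.
\begin{enumerate}
\item $m_t=O((\log t)^{p/2})$ and $\max_{j\le m_t}|z_j|\sim\sqrt{2\log t}$.
\item If $p=1$, the gaps between neighbors in $\{z_1,\dots,z_n\}$ are bounded uniformly in $n$, all but finitely many $\tau_n$ are record times, and
\[
z_n^2/2\sim\log\tau_n\sim\log\tau_{n+1}\sim\log(\tau_{n+1}-\tau_n).
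\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), $\|P_n\phi(x)\|^2\le C\sum_{j\le n}k(x,z_j)^2$. By separation, there is a constant $D$ such that $\epsilon_n(x)>\nu$ whenever $x$ is farther than $D$ from all of $z_1,\dots,z_n$. So each of $x_1,\dots,x_t$ is within $D$ of the dictionary at time $t$. Part~1 follows from (F4) and separation.

Let $p=1$ and let $J_n$ be the convex hull of $z_1,\dots,z_n$. The residual $\epsilon_n(x)$ is the Gram determinant of $z_1,\dots,z_n,x$ divided by that of $z_1,\dots,z_n$. By (F2) with $u=v$, it is nondecreasing to the right of $J_n$, because raising the top bridge creates no collision.

Suppose that $z_{n+1}=x_t$ lies to the right of $J_n$, and put $X=\max_{i<t}x_i$. We have $\epsilon_n(X)\le\nu<\epsilon_n(x_t)$. Hence $X<x_t$, so $t$ is a record time. Moreover, $\epsilon_n\le\nu$ on $[\max J_n,X]$, and $X\le\max J_n+D$. For large $n$, (F4) gives $x_t-X<\delta$. It follows that $J_{n+1}\setminus J_n$ has length at most $D+\delta$, and that $\epsilon_{n+1}\le\nu$ on it. No later dictionary sample can fall in this interval. The same holds on the left.

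Consequently, all $z_{n+1}$ that belong to $J_n$ lie in one bounded interval, and by separation there are finitely many of them. This proves the claims on gaps and record times. By (F4), $|z_n|-\sqrt{2\log\tau_n}\to0$. Also $|z_{n+1}|\le\max_{j\le n}|z_j|+D+\delta\le\sqrt{2\log\tau_n}+O(1)$, so $\log\tau_{n+1}\sim\log\tau_n$.

Finally, fix $\varepsilon>0$. The probability that $t$ is a record time and that another one occurs in $(t,t+t^{1-\varepsilon}]$ is at most $4t^{-1-\varepsilon}$. This is summable, so $\tau_n^{1-\varepsilon}<\tau_{n+1}-\tau_n<\tau_{n+1}$ for large $n$.
\end{proof}

\subsection*{A.4 Proof of Lemma~\ref{lem:gain}}

Let $Z\subset\R$ be a finite set whose gaps lie in $[\delta',D']$, with $\delta'>0$. Let $U$ and $U'$ be obtained from $Z$ by deleting equally many points, at most two. We claim that
\begin{equation}\label{eq:det}
\bigl|\det\bigl[e^{-(u-v)^2/(2\omega^2)}\bigr]_{u\in U,\,v\in U'}\bigr|\ge e^{-C|Z|},\qquad C=C(\delta',D',\omega).
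\end{equation}
Indeed, the $i$th smallest points of $U$ and $U'$ differ by at most $2D'$. The bridges in (F2) do not meet if each stays within $\delta'/3$ of its straight line. These events are independent and have a fixed positive probability, which proves \eqref{eq:det}.

Fix a stream of predictors for which Lemma~\ref{lem:times} holds and no $z_j$ equals $a_1$ or $a_2$. Put
\[
U=\{z_1,\dots,z_{n+2}\},\qquad U'=\{z_1,\dots,z_n,a_1,a_2\},\qquad \mathbf M_n=[\ip{g_u}{g_v}_\mu]_{u\in U,\,v\in U'} .
\]
The gaps of $U\cup U'$ are bounded above and below uniformly in $n$. By \eqref{eq:gauss} and \eqref{eq:det}, $|\det\mathbf M_n|\ge e^{-Cn}$. By (F1), $\|\mathbf M_n\|\le C$. Hence the smallest singular value of $\mathbf M_n$ is at least $e^{-Cn}$, with a larger $C$.

Since $V_n$ has codimension one in $W_n$, there is a unit vector $\xi\in\R^2$ such that $h=\xi_1\phi(a_1)+\xi_2\phi(a_2)$ satisfies $\Pi_nh\in V_n$. Then
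\[
h-\Pi_nh=\sum_{v\in U'}c_vg_v,\qquad |c|\ge\min\{\|\phi(a_1)\|_\mu,\|\phi(a_2)\|_\mu\}.
\]
The entries of $\mathbf M_nc$ are $\ip{h-\Pi_nh}{g_j}_\mu=\ip{\Delta_nh}{g_j}_\mu$ for $j\le n+2$. The first $n$ vanish, and the other two are at most $\|\Delta_nh\|_\mu$ in absolute value. Hence $\|\Delta_nh\|_\mu\ge e^{-Cn}$.

Consider the set of $s\in\R^2$ with $\|\Delta_nf_s\|_\mu\le n^{-2}e^{-Cn}$. It meets each line parallel to $\xi$ in a set of length at most $2n^{-2}$. Its area inside any fixed disc is therefore summable in $n$. By the Borel--Cantelli lemma, almost every $s$ lies in only finitely many of these sets. The law of the predictors does not depend on $s$, so Fubini's theorem completes the proof. \qed

\medskip
We record a second consequence of \eqref{eq:det}. Let $q_n$ be a unit vector of $\cH$ that lies in $V_n$ and is orthogonal to $V_{n-1}$. By the Gram--Schmidt formula, $|q_n(a)|$ is the absolute value of $\det[k(u,v)]$, with $u\in\{z_1,\dots,z_{n-1},a\}$ and $v\in\{z_1,\dots,z_n\}$, divided by the geometric mean of two Gram determinants. These Gram determinants are at most $1$. Let $a$ range over a fixed compact interval that contains no dictionary sample. Then \eqref{eq:det} gives, for $p=1$ and almost surely,
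\begin{equation}\label{eq:newton}
\|q_n\|_\mu\ge e^{-Cn}.
\end{equation}

\subsection*{A.5 The Normal Equations}

Here $p$ is arbitrary. Extend $P_n$ to $\cG$ by $P_n(\alpha_0+b)=\alpha_0+P_nb$. This is the orthogonal projection of $\cG$ on $W_n$. Note that $\sup_x|u(x)|\le\sqrt2\|u\|$ for $u\in\cG$. At time $t$, write $m=m_t$ and
\[
I_j=\{i\le t:m_i=j\},\quad \pi_j=\frac{|I_j|}t,\quad \bar P=\sum_{j\le m}\pi_jP_j,\quad Q(u)=\sum_{j\le m}\pi_j\|P_ju\|_\mu^2,\quad N_t=1+\|F_t\| .
\]
By convexity, $\|\bar Pu\|_\mu^2\le Q(u)$. Since $|\kappa_t|\le1+\|b_t\|$, we have $N_t\asymp1+\|b_t\|$.

We have $\|\ct\|\le1$ and $\ct(z_1)=t^{-1}\sum_i(y_i-\bar y_t)k(x_i,z_1)\to\mathbf c(z_1)$. The limit is almost surely nonzero, because $\mathbf c$ is a nonzero analytic function. Also $\bar y_t\to\E y\in(0,1)$. By \eqref{eq:T}, almost surely for large $t$,
\begin{equation}\label{eq:equiv}
1+\|\Tt-\T\|\asymp1+\|b_t\|\asymp N_t .
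\end{equation}

Apply (F3) to the centered versions of $(1+\phi(x_i))\otimes(1+\phi(x_i))$, in the Hilbert--Schmidt norm, and of $y_i(1+\phi(x_i))$. Take a union bound over the at most $t^2$ intervals $I\subset\{1,\dots,t\}$ and use the Borel--Cantelli lemma. Almost surely, for all large $t$, all such $I$ and all $u,v\in\cG$,
\begin{equation}\label{eq:conc}
\begin{aligned}
\Bigl|\sum_{i\in I}u(x_i)v(x_i)-|I|\ip uv_\mu\Bigr|&\le C\sqrt{|I|\log t}\,\|u\|\|v\|,\\
\Bigl|\sum_{i\in I}y_iv(x_i)-|I|\ip fv_\mu\Bigr|&\le C\sqrt{|I|\log t}\,\|v\| .
\end{aligned}
\end{equation}
These bounds are uniform, so $I$, $u$ and $v$ may depend on the data.

The normal equations for $F_t$ read
\begin{equation}\label{eq:exactNE}
\sum_{j\le m}\sum_{i\in I_j}\bigl(P_jF_t(x_i)-y_i\bigr)P_jv(x_i)=0,\qquad v\in W_m .
\end{equation}
Applying \eqref{eq:conc} to each of the $m=t^{o(1)}$ intervals $I_j$, we obtain
\begin{equation}\label{eq:NE}
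\Bigl|\sum_{j\le m}\pi_j\ip{P_jF_t-f}{P_jv}_\mu\Bigr|\le t^{-1/2+o(1)}N_t\|v\|,\qquad v\in W_m .
\end{equation}
Take $v=F_t$ and use $\ip{f}{\bar PF_t}_\mu\le Q(F_t)^{1/2}\le(1+Q(F_t))/2$. This gives
\begin{equation}\label{eq:energy}
Q(F_t)\le1+t^{-1/2+o(1)}N_t^2 .
\end{equation}

\subsection*{A.6 Proof of Theorem~\ref{thm:exact}}

By \eqref{eq:equiv}, it suffices to estimate $N_t$. Let $n=m_{\lfloor t^\rho\rfloor}$. By Lemma~\ref{lem:times}, both $\tau_n$ and $\tau_{n+2}$ equal $t^{\rho+o(1)}$, and $n+2<m=O(\sqrt{\log t})$ for large $t$. The same lemma shows that $e^{-\gamma z_j^2/4}$ is at least $t^{-\theta-o(1)}$ for $j\le n+2$, and at most $t^{-\theta+o(1)}$ for $j>n$. Lemma~\ref{lem:norms} therefore gives
\begin{equation}\label{eq:head}
\|v\|\le t^{\theta+o(1)}\|v\|_\mu,\qquad v\in W_{n+2}.
\end{equation}
For $u=\alpha_0+\sum_{j\le m}\alpha_j\phi(z_j)$, put $u^{>}=\sum_{j>n}\alpha_j\phi(z_j)$. Since $u^>=(u-P_nu)^>$, Lemma~\ref{lem:norms} also gives
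\begin{equation}\label{eq:tail}
\|u^>\|\le C\|u-P_nu\|,\qquad \|u^>\|_\mu\le t^{-\theta+o(1)}\|u-P_nu\| .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Let $v\in W_{n+2}$. Then $P_jv=v$ for $j\ge n+2$, and the other indices have total weight at most $\tau_{n+2}/t=t^{-2\theta+o(1)}$. So replacing every $P_jv$ by $v$ in \eqref{eq:NE} changes the sum by at most $t^{-2\theta+o(1)}N_t\|v\|$. Using $2\theta<1/2$ and \eqref{eq:head}, we get
\[
|\ip{\bar PF_t-f}{v}_\mu|\le t^{-2\theta+o(1)}N_t\|v\|\le t^{-\theta+o(1)}N_t\|v\|_\mu .
\]
The choice $v=\Delta_n(\bar PF_t-f)$ gives $\|\Delta_n(\bar PF_t-f)\|_\mu\le t^{-\theta+o(1)}N_t$. Since $\Delta_n$ vanishes on $W_n$, \eqref{eq:tail} gives
\[
\|\Delta_n\bar PF_t\|_\mu\le\|(\bar PF_t)^>\|_\mu\le t^{-\theta+o(1)}N_t .
\]
Hence $\|\Delta_nf\|_\mu\le t^{-\theta+o(1)}N_t$. For generic $f$, the left side is at least $e^{-Cn}=t^{-o(1)}$ by Lemma~\ref{lem:gain}. Thus $N_t\ge t^{\theta-o(1)}$.

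\medskip\noindent\emph{Upper bound.}
The last interval $I_m$ may be short, so we first bound $u=P_{m-1}F_t$. Put $E=Q(F_t)^{1/2}$. For $j<m$ we have $|I_j|=\tau_{j+1}-\tau_j$. By Lemma~\ref{lem:times}, $\pi_j\ge t^{-2\theta-o(1)}$ for $n\le j<m$. Since $\tau_{m+1}>t$, we also have $\pi_{m-1}\ge t^{-o(1)}$. Consequently,
\[
\|P_jF_t\|_\mu\le t^{\theta+o(1)}E\quad(n\le j<m),\qquad \|u\|_\mu\le t^{o(1)}E .
\]
Now $P_jF_t-P_{j-1}F_t=\ip{F_t}{q_j}q_j$, and $\|q_j\|_\mu\ge t^{-o(1)}$ for $j\le m$ by \eqref{eq:newton}. Hence $|\ip{F_t}{q_j}|\le t^{\theta+o(1)}E$ for $n<j<m$, and so $\|u-P_nu\|\le t^{\theta+o(1)}E$. By \eqref{eq:tail},
\[
\|u^>\|\le t^{\theta+o(1)}E,\qquad \|u-u^>\|_\mu\le\|u\|_\mu+\|u^>\|_\mu\le t^{o(1)}E .
\]
Applying \eqref{eq:head} to $u-u^>\in W_n$, we conclude that $\|u\|\le t^{\theta+o(1)}E$.

Next write $F_t=u+\eta q_m$ and $\ell=|I_m|$. Equation \eqref{eq:exactNE} with $v=q_m$ gives
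\[
|\eta|\sum_{i\in I_m}q_m(x_i)^2=\Bigl|\sum_{i\in I_m}(y_i-u(x_i))q_m(x_i)\Bigr|\le\ell\,(1+\sqrt2\|u\|).
\]
The term $i=\tau_m$ of the sum on the left is $\epsilon_{m-1}(z_m)>\nu$. Together with \eqref{eq:conc}, this shows that
\[
\sum_{i\in I_m}q_m(x_i)^2\ge\max\bigl\{\nu,\ \ell\|q_m\|_\mu^2-C\sqrt{\ell\log t}\bigr\}\ge\ell\,t^{-o(1)} .
\]
Here we use the first bound if $\ell\le4C^2\|q_m\|_\mu^{-4}\log t=t^{o(1)}$, and the second otherwise. Hence $|\eta|\le t^{o(1)}(1+\|u\|)$. With \eqref{eq:energy}, we arrive at
\[
N_t\le t^{\theta+o(1)}(1+E)\le t^{\theta+o(1)}+t^{\theta-1/4+o(1)}N_t .
\]
Since $\theta<1/4$, it follows that $N_t\le t^{\theta+o(1)}$. \qed

\subsection*{A.7 Proof of Theorem~\ref{thm:allp}}

\emph{Step 1: approximating $g_z$ by a function of much smaller norm.}
Fix $\gamma'\in(\gamma,1)$. Put $\lambda=|z|^2/\sigma^2$ and $\zeta=x^\top z/\sigma^2$. The component of $\phi(z)$ in $\mathrm{span}\{e_l:|l|=d\}$ is $k(x,z)e^{-\zeta}\zeta^d/d!$, and its squared norm is $e^{-\lambda}\lambda^d/d!$. Let $h_z$ be the sum of the components of $g_z$ with $d\le\gamma'\lambda$. The Chernoff bound for the Poisson law gives
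\begin{equation}\label{eq:cheap}
\|h_z\|\le\|g_z\|e^{-\lambda\psi(\gamma')/2},\qquad \psi(v)=1-v+v\log v .
\end{equation}
If $\zeta<0$, the power series shows that $|g_z-h_z|$ is no larger at $x$ than at $-x$. Therefore
\[
\|g_z-h_z\|_\mu^2\le2\int_{\zeta\ge0}\Pr\bigl(\mathrm{Poisson}(\zeta)>\gamma'\lambda\bigr)^2g_z^2\,d\mu .
\]
Under $g_z^2\,d\mu=N_p(\gamma z,(1-\gamma)\mathbf I)$, the ratio $\zeta/\lambda$ tends to $\gamma<\gamma'$ in probability as $|z|\to\infty$. Hence $\|g_z-h_z\|_\mu\to0$.

\medskip\noindent\emph{Step 2: a linear substitute for the estimator.}
For $g\in L^2(\mu)$, let $\mathbf Rg$ be the minimizer over $u\in W_m$ of
\begin{equation}\label{eq:ridge}
\sum_{j\le m}\pi_j\|g-P_ju\|_\mu^2+t^{-1/2}\|u\|^2 ,
\end{equation}
and put $\mathbf A_t=\bar P\mathbf R$. This linear map depends only on the predictors. The minimizer satisfies
\begin{equation}\label{eq:ridgeNE}
\sum_{j\le m}\pi_j\ip{P_j\mathbf Rg-g}{P_jv}_\mu+t^{-1/2}\ip{\mathbf Rg}{v}=0,\qquad v\in W_m .
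\end{equation}
With $v=\mathbf Rg$ we get $\|\mathbf A_tg\|_\mu^2\le Q(\mathbf Rg)\le\ip{g}{\mathbf A_tg}_\mu$. So $\mathbf A_t$ is a contraction of $L^2(\mu)$. With $g=f$ and $v=F_t-\mathbf Rf$, subtracting \eqref{eq:ridgeNE} from the sum in \eqref{eq:NE} gives
\[
Q(v)+t^{-1/2}\|v\|^2\le t^{-1/2+o(1)}N_t\|v\|+t^{-1/2}\ip{F_t}{v}.
\]
Thus $\|v\|\le t^{o(1)}N_t$, and so $\|\mathbf A_tf\|\le\|\mathbf Rf\|\le t^{o(1)}N_t$. By \eqref{eq:equiv} and Fubini's theorem, it suffices to fix a stream of predictors that satisfies Lemma~\ref{lem:times}, and to show that $\|\mathbf A_tf\|\ge t^{\theta'-o(1)}$ for almost every $(s_l)$.

\medskip\noindent\emph{Step 3: the substitute maps $h_{z_j}$ close to $g_j$.}
Fix $0<\rho_1<\rho_2<\rho$ and an integer $K\ge1$. Choose $K$ distinct numbers $\rho'\in(\rho_1,\rho_2)$. For each of them, take the dictionary sample of largest modulus at time $\lfloor t^{\rho'}\rfloor$. By Lemma~\ref{lem:times}, for large $t$ this gives a set $\mathcal J$ of $K$ distinct indices with
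\[
\tau_j\le t^{\rho_2},\qquad 2\rho_1\log t\le|z_j|^2\le2\rho_2\log t\qquad(j\in\mathcal J).
\]
For $j\in\mathcal J$, take $g=g_j$ in \eqref{eq:ridge} and compare the minimizer with $u=g_j$. By convexity and \eqref{eq:gauss},
\[
\|g_j-\mathbf A_tg_j\|_\mu^2\le(\tau_j/t+t^{-1/2})\|g_j\|^2\le C(t^{\rho_2-1}+t^{-1/2})t^{\gamma\rho_2}.
\]
This tends to zero, because $(1+\gamma)\rho_2<1$ and $\gamma\rho_2<1/2$. Put $h_j=h_{z_j}$. Step~1 and the contraction property give $\|\mathbf A_th_j-g_j\|_\mu\to0$. By \eqref{eq:cheap},
\[
\|h_j\|\le Ct^{\chi},\qquad \chi=\gamma\rho_2/2-\rho_1\psi(\gamma')/\sigma^2 .
\]

\medskip\noindent\emph{Step 4: almost every direction.}
Expand $\mathbf A_tg$ in the basis $1,g_1,\dots,g_m$, and let $\Lambda g\in\R^{\mathcal J}$ collect the coefficients of $g_j$ for $j\in\mathcal J$. By Step~3 and Lemma~\ref{lem:norms}, the matrix with columns $\Lambda h_j$, $j\in\mathcal J$, tends to the identity.

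Let $\mathbf B$ be the matrix with columns $\Lambda(w_le_l)$ for $|l|\le2\sigma^{-2}\log t$. It has $K$ rows and $t^{o(1)}$ columns. Each $h_j$ is a combination of these $w_le_l$, with a coefficient vector of length at most $t^{\chi+o(1)}$. So $\mathbf B$ has a right inverse of norm at most $t^{\chi+o(1)}$, and $\det(\mathbf B\mathbf B^\top)\ge t^{-2K\chi-o(1)}$. By the Cauchy--Binet formula, some $K\times K$ minor of $\mathbf B$ has absolute value at least $t^{-K\chi-o(1)}$.

Condition on all $s_l$ except the $K$ that belong to this minor. Then $\Lambda f$ has a density bounded by $t^{K\chi+o(1)}$, and so
\[
\Pr\nolimits_s\bigl(|\Lambda f|\le t^{-\chi-2/K}\bigr)\le t^{-2+o(1)} .
\]
By the Borel--Cantelli lemma, for almost every $(s_l)$ we have $|\Lambda f|>t^{-\chi-2/K}$ for all large $t$. The coefficient of $\phi(z_j)$ in $\mathbf A_tf$ is $(\Lambda f)_j/\|\phi(z_j)\|_\mu$. Lemma~\ref{lem:norms} now gives
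\[
\|\mathbf A_tf\|\ge C^{-1}t^{\gamma\rho_1/2-\chi-2/K}.
\]
Let $\rho_1,\rho_2\to\rho$, $\gamma'\to\gamma$ and $K\to\infty$ along a sequence. The exponent tends to $\rho\psi(\gamma)/\sigma^2=\theta'$. \qed

\subsection*{A.8 Proof of Corollary~\ref{cor}}

In both cases $N_t\to\infty$. Put $u_t=F_t/N_t$. By \eqref{eq:energy}, $\|\bar Pu_t\|_\mu^2\le Q(u_t)\to0$. The sequence $\bar Pu_t$ is bounded in $\cG$, and the inclusion of $\cG$ in $L^2(\mu)$ is bounded and injective. So $\bar Pu_t\to0$ weakly in $\cG$.

Let $P_\infty$ be the strong limit of the $P_n$. Since $\pi_j\to0$ for each fixed $j$, we also have $\bar P\to P_\infty$ strongly. For every $v\in\cH$,
\[
\ip{b_t}{v}/N_t=\ip{u_t}{P_\infty v}=\ip{\bar Pu_t}{v}+o(1)\to0 .
\]
With \eqref{eq:equiv}, this proves part~1. Since $b_t\in V_m$, (F1) gives $\sum_{j\le m}b_t(z_j)^2\ge C^{-1}\|b_t\|^2$. Hence
\[
(Cm)^{-1/2}\|b_t\|\le\max_{i\le t}|b_t(x_i)|\le\|b_t\| .
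\]
As $\beta$ is bounded and $m=t^{o(1)}$, part~2 follows. \qed

\subsection*{A.9 Proof of Theorem~\ref{thm:L2}}

Fix $n$ and take $v=F_t-\Pi_nf$ in \eqref{eq:NE}. The right side tends to zero, because $N_t\le t^{\theta+o(1)}$ and $2\theta<1/2$. The indices $j<n$ have total weight $O(1/t)$, so replacing $P_j\Pi_nf$ by $\Pi_nf$ costs $o(1)$. We may also replace $f$ by $f_\infty$, since $f-f_\infty$ is orthogonal to $W_m$ in $L^2(\mu)$. This gives
\[
o(1)=\sum_j\pi_j\ip{P_jF_t-f_\infty}{P_jF_t-\Pi_nf}_\mu\ge\frac12\sum_j\pi_j\|P_jF_t-f_\infty\|_\mu^2-\frac12\|f_\infty-\Pi_nf\|_\mu^2 .
\]
Keep only the term $j=m$, and let $t\to\infty$ and then $n\to\infty$. We find that $\pi_m\|F_t-f_\infty\|_\mu^2\to0$ almost surely. If $\pi_m<\varepsilon$, then $\tau_m\in((1-\varepsilon)t,t]$. By Lemma~\ref{lem:times} and (F4), this has probability at most $2\varepsilon/(1-\varepsilon)+o(1)$. Convergence in probability follows.

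The continuous function $x\mapsto\|\phi(x)-P_\infty\phi(x)\|^2$ is at most $\nu$ at every sample. The samples are almost surely dense, so this holds for all $x$. Hence $|\beta(x)-P_\infty\beta(x)|\le\sqrt\nu\|\beta\|$ for all $x$. The function $\kappa+P_\infty\beta$ lies in the $L^2(\mu)$ closure of $\bigcup_nW_n$, so $\|f_\infty-f\|_\mu\le\sqrt\nu\|\beta\|$.

Finally, $\Delta_mF_t=0$ and $\Delta_mf_\infty=\Delta_mf$. Thus $\|F_t-f_\infty\|_\mu\ge\|\Delta_mf\|_\mu$. Lemma~\ref{lem:gain} and $m=O(\sqrt{\log t})$ give the last claim. \qed

\subsection*{A.10 Proofs of Propositions~\ref{prop:two} and~\ref{prop:literal}}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $F_t$ and $N_t$ now refer to the two-pass estimator. Section~A.5 applies with the single interval $I_m=\{1,\dots,t\}$. Take $n=m-2$. By Lemmas~\ref{lem:norms} and~\ref{lem:times}, inequalities \eqref{eq:head} and \eqref{eq:tail} hold with $\theta$ replaced by $\gamma/2=1/(\sigma^2+2)<1/4$.

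By \eqref{eq:head} and \eqref{eq:energy}, $N_t\le t^{\gamma/2+o(1)}(1+t^{-1/4}N_t)$, which gives the upper bound. By \eqref{eq:NE}, \eqref{eq:head} and \eqref{eq:tail},
\[
\|\Delta_nf\|_\mu\le\|\Delta_n(F_t-f)\|_\mu+\|F_t^>\|_\mu\le\bigl(t^{-1/2+\gamma/2}+t^{-\gamma/2}\bigr)t^{o(1)}N_t\le t^{-\gamma/2+o(1)}N_t .
\]
Lemma~\ref{lem:gain} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Choose $L$ so large that all kernel matrices on $\{L,2L,\dots\}$ have eigenvalues in $[(1+\nu)/2,2]$. Let $x=jL$ with probability $1/(j(j+1))$ for $j\ge1$. The vectors $\phi(jL)$ form a Riesz basis of their closed span. So this span contains a $\beta$ with $\beta(L)=1/4$ and $\beta(jL)=0$ for $j\ge2$. Let $\Pr(y=1\mid x)=\frac12+\beta(x)$. The statistic $S=\beta(x)$ takes two values, so every function of it is affine and the linear design condition holds. As before, $\T=\beta\otimes\Sig\beta/\var(y)$ is bounded.

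Every new value of $x$ enters the dictionary. Hence $\widetilde\phi_i=\phi(x_i)$, and $\ct\to\Sig\beta\ne0$. Moreover, $F_t(jL)$ is the mean response at $jL$ for each observed value $jL$.

For $h\in\{0,1\}$, let $Z_h$ count the $j\in[\sqrt t,2\sqrt t]$ such that $jL$ was observed exactly once, with response $h$. Each of these values has probability of order $1/t$, so $\E Z_h\asymp\sqrt t$. Resampling one observation changes $Z_h$ by at most $2$, and does so with probability $O(t^{-1/2})$. By the Efron--Stein inequality, $\var(Z_h)=O(\sqrt t)$. So $\min(Z_0,Z_1)\ge c\sqrt t$ with probability tending to one.

For at least one $h$ we have $|h-\kappa_t|\ge1/2$. Therefore $2\|b_t\|^2\ge\sum_jb_t(jL)^2\ge\min(Z_0,Z_1)/4$, and \eqref{eq:T} completes the proof.
\end{proof}

\end{document}
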